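\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tU}{\tilde U}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\LN}{\operatorname{LN}}
\newcommand{\MHA}{\operatorname{MHA}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

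\begin{document}

\begin{frontmatter}

\title{Layer Normalisation and Blind Head Identifiability:\\
A Sharp Token Threshold for Unmixing Multi-Head Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cirrincione (2026) argues that the contributions of attention heads
cannot be attributed canonically once they have been summed, and
classifies layer normalisation as neutral in this respect.
This paper asks whether the mixed signal determines the heads for an
observer who knows the architecture but not the weights, the inputs, or
the input distribution. The answer depends on layer normalisation.

Three statements are proved for an unmasked layer of width $d$, with
$H\ge2$ heads of width $d_k=d/H\ge2$ and generic weights and inputs.
First, without normalisation no amount of output determines the heads.
Second, with layer normalisation, $T>3d^2-2dd_k$ output tokens determine
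every head contribution and every attention matrix. They also determine
the effective weights and the normalised inputs up to gauge. The tokens
may form one sequence or several, each longer than $(H+2)(d+2)$.
Third, this count is sharp to within one token, and below it the
dimension of the set of compatible head decompositions is computed
exactly. Corresponding thresholds are obtained for the residual sum, for
inputs on a sphere, and for inputs of lower affine rank.

The thresholds come from a dichotomy, proved with the differential
algebra behind the Ax--Schanuel theorem: either the possible outputs
fill an open set, or a generic output has only one explanation up to
gauge.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Multi-head attention returns a sum $\MHA(X)=\sum_hY^hW_O^h$ with one
term per head. Cirrincione~\cite{cirr} calls the loss of these terms
\emph{head-channel non-identifiability}: a later component sees only the
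sum and is said to have no canonical way of splitting it.

When $W_O$ is known and invertible, multiplication by $W_O^{-1}$ splits
the sum. The bijectivity is acknowledged in~\cite{cirr}. The substantive
case is therefore the one in which $W_O$ is unknown.

\paragraph{The question}
Suppose that only a batch of outputs is observed. Must all weights and
inputs that produce this batch split it into the same $H$ terms? This
property is called \emph{blind head identifiability} below.

The gauge symmetry discussed in~\cite{cirr} does not settle the matter,
because it preserves the unordered list of terms. The difficulty is that
every new output token brings a new unknown input token. Without
normalisation both have $d$ coordinates, and nothing is gained. After
layer normalisation (LN) the input has only $d-1$ free coordinates, so
each token leaves one equation to spare. These spare equations are shown
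to determine the whole layer as soon as they outnumber its parameters.

\paragraph{Contributions}
Let $T$ be the number of observed tokens, $\delta$ the number of spare
equations per token, and $p$ the number of weights modulo gauge.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=1pt]
\item \textbf{Blind Identifiability Theorem} (\S\ref{sec:main}):
  if $\delta T>p$, a generic output determines weights and inputs up to
  gauge. The uniqueness is global, and competing explanations may be
  degenerate.
\item \textbf{Dichotomy Theorem}
  (\S\S\ref{sec:main}--\ref{sec:dich}): this uniqueness holds whenever
  the outputs fail to fill an open set.
\item \textbf{Blind Ambiguity Theorem} (\S\ref{sec:amb}): the head
  decompositions compatible with a generic output form, locally, a
  manifold of dimension $\min\{d(d-d_k),(p-\delta T)_+\}$.
\item \textbf{The role of normalisation} (\S\ref{sec:ln}): with LN the
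  threshold is $3d^2-2dd_k$ tokens for $\MHA(X)$ and $4d^2-2dd_k-d$ for
  $X+\MHA(X)$. Without normalisation there is no finite threshold.
\end{enumerate}

\paragraph{Relationship with Cirrincione}
The question joins two topics that~\cite{cirr} treats separately, the
affine rank after LN and the identity of the heads. The Rank-Neutrality
Theorem of that paper assumes that the all-ones vector is outside the
row space of the input. This fails for a generic input with more than
$d$ tokens, where LN lowers the affine rank from $d$ to $d-1$. That one
dimension makes the heads identifiable. No result of~\cite{cirr} is used
in the proofs.

\section{Background}
\label{sec:background}

\paragraph{Notation}
Tokens are rows, $H\ge2$ and $d=Hd_k$. A batch consists of $B\ge1$
sequences of $n$ tokens, and $T=Bn$. Superscripts $h,g$ are head indices,
and $\col$ denotes column space. \emph{Generic} means outside a closed
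set of measure zero.

\paragraph{The model}
Fix $m$ with $d_k<m\le d$. The hidden tokens $u_1,\dots,u_T$ lie in
$\cM=\R^m$ (the \emph{flat} case) or in $\cM=S^{m-1}$ (the
\emph{spherical} case). They are the rows of $U$, and $\tU=[U,\one]$.
The weights $W_Q,W_K,W_V\in\R^{(m+1)\times d}$ are split into $H$ column
blocks, and $W_O\in\R^{d\times d}$ into $H$ row blocks. A bar, as in
$\bar W_Q$, denotes the first $m$ rows. Put
\[
 Q^h=\tU W_Q^h,\qquad K^h=\tU W_K^h,\qquad V^h=\tU W_V^h,\qquad
 Y^h=A^hV^h ,
\]
with rows $q_i^h,k_i^h,v_i^h,y_i^h$, and $Y=[Y^1,\dots,Y^H]$. Here $A^h$
is the row-wise softmax of $Q^hK^{h\top}$ within each sequence; the factor
$1/\sqrt{d_k}$ is absorbed in $W_Q$. The observation is
\begin{equation}
 Z=\Phi(P)=\sum_{h=1}^HY^hW_O^h+\kappa\,\tU W_R\in\R^{T\times d}.
 \label{eq:model}
\end{equation}
The known constant $\kappa\in\{0,1\}$ switches on a skip path with
unknown weight $W_R\in\R^{(m+1)\times d}$. The \emph{configuration} $P$
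lists all tokens and weights. The \emph{contribution} of head $h$ is
$Y^hW_O^h$. Generically its row space is
$\mathcal R_h=\operatorname{rowspace}(W_O^h)$.
Layer-normalised attention is the flat case with $m=d-1$
(\S\ref{sec:ln}).

\paragraph{The gauge group}
Let $\cG_{\rm tok}$ be the affine group of $\R^m$ in the flat case and
$O(m)$ in the spherical case. The gauge group $\cG$ is generated by:
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0pt]
\item permutations of the heads;
\item the changes of basis
  $(W_Q^h,W_K^h)\mapsto(W_Q^hG,W_K^hG^{-\top})$ and, independently,
  $(W_V^h,W_O^h)\mapsto(W_V^hG,G^{-1}W_O^h)$, with $G\in GL(d_k)$;
\item adding a constant row to the keys and, if $\kappa=1$, adding a
  constant row $c$ to the values while subtracting $cW_O$ from the last
  row of $W_R$;
\item applying one element of $\cG_{\rm tok}$ to all tokens and undoing
  it in $W_Q$, $W_K$, $W_V$ and $W_R$.
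\end{enumerate}
It preserves $Z$. Up to the order of the heads, it also preserves the
attention matrices and the contributions, the latter up to constant rows
if $\kappa=1$. The action is free at generic configurations, where $\tU$
and the weight blocks have full rank and $W_O$ is invertible. Its
dimension is $2dd_k+(1+\kappa)d+\dim\cG_{\rm tok}$. Define
\begin{equation}
 \delta=d-\dim\cM,\qquad p=(3+\kappa)(m+1)d+d^2-\dim\cG .
 \label{eq:p}
\end{equation}

The \emph{reduced model} is~\eqref{eq:model} with $W_O$ fixed to $I$. Its
gauge group is the subgroup of $\cG$ that preserves this constraint, and
its parameter count is $p_0=p-d(d-d_k)$.

\paragraph{The thresholds at a glance}
The table gives the least $T$ with $\delta T>p$ for the widths of
BERT-base ($d=768$, $H=12$). The theorems then require $n>10{,}780$. The
constant $\epsilon$ is the one added to the variance in the
normalisation, and the last row refers to attention with biases.

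\begin{center}\small
\begin{tabular}{lllcr}
\toprule
Normalisation & Observed & $\cM$ & $\delta$ & Tokens\\
\midrule
none & $\MHA(X)$ or $X+\MHA(X)$ & $\R^d$ & 0 & never\\
LN, $\epsilon>0$ & $\MHA(X)$ & $\R^{d-1}$ & 1 & $1{,}671{,}169$\\
LN, $\epsilon>0$ & $X+\MHA(X)$ & $\R^{d-1}$ & 1 & $2{,}260{,}225$\\
LN, $\epsilon=0$ & $\MHA(X)$ & $S^{d-2}$ & 2 & $983{,}232$\\
RMSNorm, $\epsilon=0$ & $\MHA(X)$ & $S^{d-1}$ & 1 & $1{,}968{,}001$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}
\label{sec:related}

\paragraph{Identifiability from the input--output map}
Tran et al.~\cite{tran} describe when two multi-head layers compute the
same function. Henry, Marchetti and Kohn~\cite{henry} treat deep attention
without softmax. Konda treats deep single-head normalised
attention~\cite{konda1} and LLaMA-style decoders~\cite{konda2}. These
results compare networks on common inputs. Here each competing network
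may choose its own inputs.

\paragraph{Finitely many probes (Sarangi et al., 2026)}
An analytic network with $q$ parameters is determined, as a function, by
$2q+1$ generic input--output pairs~\cite{sarangi}. Recovery of attention
from chosen queries is studied in~\cite{bhatt,kim,sarangi}. In all of
these the inputs are known.

\paragraph{Signatures of normalisation (Carlini et al., 2024; Finlayson et al., 2025)}
The closest output-only results concern the last layer of a language
model. Its logits lie on an ellipsoid, which reveals the final affine map
up to an orthogonal factor~\cite{carlini,finlayson}. Constant-modulus
source separation uses a related constraint~\cite{acma}. There the mixing
is affine and acts on each sample separately. In~\eqref{eq:model} it is
non-linear and couples all tokens of a sequence. The fact that LN
confines tokens to a hyperplane is well known; see, for
example,~\cite{dead}.

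\paragraph{Sources of the method}
Lemma~\ref{lem:ax} is the central argument of Ax~\cite{ax}, as presented
by Rosenlicht~\cite{rosen}. Marcotte and Bruna~\cite{marcotte} apply the
Ax--Schanuel theorem to interpolation by attention.
Konda~\cite{konda2} treats exponentials of scores as coordinates on a
torus, a device also used in Lemma~\ref{lem:generic} and
\S\ref{sec:dich}. The idea that two preimages of a generic point share
their conormal vectors comes from generic global
rigidity~\cite{connelly} and from secant varieties~\cite{cc}. No earlier
treatment of attention with both weights and inputs unknown appears to
exist.

\section{The Blind Identifiability Theorem}
\label{sec:main}

\begin{definition}[Size conditions]
The batch is assumed to satisfy:
\begin{itemize}[leftmargin=2.5em,itemsep=0pt]
\item[\textbf{H1}] $n>(H+2)(d+2)$;
\item[\textbf{H2}] in the spherical case only, $T\ge m(m+3)/2$.
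\end{itemize}
\end{definition}

\begin{theorem}[Blind Identifiability Theorem]
\label{thm:main}
Assume \textbf{H1}, \textbf{H2} and $\delta T>p$. For generic $P$, every
configuration $P'$ with $\Phi(P')=\Phi(P)$ lies in the orbit $\cG P$.
In particular, $Z$ determines the attention matrices and the
contributions up to the order of the heads. If $\kappa=1$, the
contributions are determined up to constant rows.
\end{theorem}

\begin{remark}[Why counting is not enough]
An excess of equations does not by itself give uniqueness. The equations
could be dependent, or there could be a further symmetry, possibly one
that moves the hidden tokens non-linearly. The next theorem excludes both.
\end{remark}

\begin{theorem}[Dichotomy Theorem]
\label{thm:dich}
Assume \textbf{H1} and \textbf{H2}, and consider the full or the reduced
model. Let $\rho$ be the generic rank of the Jacobian $D\Phi$. If
$\rho<Td$, then the fibre of $\Phi$ through a generic configuration is a
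single gauge orbit.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The map $\Phi$ is constant on gauge orbits, so
$\rho\le T\dim\cM+p=Td-(\delta T-p)<Td$. Theorem~\ref{thm:dich} applies.
\end{proof}

Theorem~\ref{thm:dich} is proved in the next three sections, for both
models at once. Section~\ref{sec:exp} supplies the algebraic tools.
Section~\ref{sec:shift} shows that the normal vectors to the set of
outputs detect every fixed rational shift of the scores.
Section~\ref{sec:dich} deduces that the scores of a competing explanation
are affine functions of the true scores, and then matches the softmax
denominators.

\section{The Scores and Their Exponentials}
\label{sec:exp}

\subsection{Generic position}

The configuration $P$ is regarded as a vector of real coordinates, with
stereographic coordinates for each token in the spherical case. Let
$\KK_0=\R(P)$ be the field of rational functions. Let $\cI$ be the set of
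triples $a=(h,i,j)$ with $i\ne j$ in the same sequence, and put
\[
 s_a=s^h_{ij}=q_i^h(k_j^h-k_i^h)^\top\in\KK_0,\qquad
 E_a=e^{s_a},\qquad \KK=\KK_0(E).
\]
By convention $s^h_{ii}=0$ and $E^h_{ii}=1$. Then
\[
 A^h_{ij}=E^h_{ij}/\Sigma_i^h,\qquad
 \Sigma_i^h=1+\sum_{j\ne i}E^h_{ij}.
\]
Ranks over $\KK_0$ or $\KK$ are generic ranks. In particular, any $m+1$
rows of $\tU$ are linearly independent, and any $d_k+1$ queries, keys or
values of one head are affinely independent.

\begin{lemma}[Independence]
\label{lem:generic}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0pt]
\item The $s_a$ are linearly independent over $\R$ modulo constants. The
  $E_a$ are algebraically independent over $\KK_0$, and so are the
  weights $A^h_{ij}$, $(h,i,j)\in\cI$.
\item Restrict all matrices to one sequence. A vector of $\R^n$ that lies
  in $\col\tU$ over $\KK_0$ is a multiple of $\one$. A permutation matrix
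  $\Pi$ with $\col(\Pi K^h)\subseteq\col\tU$ is the identity.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $\sum c_as_a$ is constant. Setting $W_Q=0$ shows that the
constant is zero. Choose weights with $q_i^hk_j^{h\top}=u_{i1}u_{j2}$ in
one head and zero scores in the others. The part of the relation that is
odd in both $u_i$ and $u_j$ reads
$c^h_{ij}u_{i1}u_{j2}+c^h_{ji}u_{j1}u_{i2}=0$. Taking $u_i=e_1$ and
$u_j=e_2$ gives $c^h_{ij}=0$.

A polynomial relation among the $E_a$ is a $\KK_0$-linear relation among
finitely many $e^{\nu\cdot s}$, whose exponents are distinct at generic
$P$. Replacing $W_Q$ by $tW_Q$ gives a relation over $\R(t)$ among
exponentials of $t$ with distinct rates, which must be trivial. The
$A^h_{ij}$ generate the same field as the $E_a$ and are equal in number.

(ii) Let $x\in\R^n$ have $x_i\ne x_j$. The minor of $[\tU,x]$ on the rows
$i,j$ and $m$ further rows is non-zero when $u_i=u_j$ and the tokens are
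otherwise generic. Hence $x\notin\col\tU$.

Next, let row $i$ of $\Pi K^h$ be $k_l^h$ with $l\ne i$, and let $x$ be
the first column of $\Pi K^h$. Take the minor of $[\tU,x]$ on row $i$ and
$m+1$ rows other than $i,l$. It involves $u_l$ only through $x_i$, whose
cofactor is non-zero. So it does not vanish identically.
\end{proof}

\subsection{Formal differentials}

Write $Z=R(P,E)$ with $R$ rational. Let $J$ be the matrix with columns
$J_a=E_a\,\partial R/\partial E_a$. For $a=(h,i,j)$, the column $J_a$,
viewed as a $T\times d$ array, vanishes outside row $i$, where it equals
\begin{equation}
 A^h_{ij}\,(v_j^h-y_i^h)\,W_O^h .
 \label{eq:J}
\end{equation}
The chain rule gives $D\Phi=\partial R/\partial P+J\,Ds$.

For fields $\R\subseteq\FF_0\subseteq\FF$, let $\Omega_{\FF/\FF_0}$ be the
space of K\"ahler differentials. Its map $\dd$ obeys the chain rule for
rational functions, but in general not for the exponential. If
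$\KK\subseteq\FF$, then
\begin{equation}
 \dd Z=D\Phi\,\dd P+\sum_aJ_a\,\omega_a,\qquad
 \omega_a=\frac{\dd E_a}{E_a}-\dd s_a .
 \label{eq:dZ}
\end{equation}

Two facts from~\cite[\S1]{rosen}, due to Ax~\cite{ax}, are needed. First,
an $\FF_0$-linear derivation $\partial$ of $\FF$ induces an additive map
$\mathcal L$ on $\Omega_{\FF/\FF_0}$ with
$\mathcal L(g\,\dd f)=(\partial g)\,\dd f+g\,\dd(\partial f)$. Second, if
$\gamma_1,\dots,\gamma_r\in\FF_0$ are linearly independent over $\Q$ and
$\sum_\mu\gamma_\mu\,\dd g_\mu/g_\mu=\dd f$, then every $g_\mu$ is
algebraic over $\FF_0$.

\begin{lemma}[Ax's argument]
\label{lem:ax}
Let $\Delta$ be a set of $\R$-linear derivations of a field
$\FF\supseteq\R$, with common kernel $\FF_0$. Let finitely many
$s_a\in\FF$ and $E_a\in\FF^\times$ satisfy
$\partial E_a/E_a-\partial s_a\in\R$ for all $\partial\in\Delta$, and
define $\omega_a$ as in~\eqref{eq:dZ}. If $\sum c_a\omega_a=0$ in
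$\Omega_{\FF/\FF_0}$, then $c$ is an $\FF$-linear combination of integer
vectors $\nu$ for which $E^\nu=\prod_aE_a^{\nu_a}$ lies in $\FF_0$.
\end{lemma}

\begin{proof}
For $\partial\in\Delta$ one has
$\mathcal L\omega_a=\dd(\partial E_a/E_a-\partial s_a)=0$. The space of
relations $c$ is therefore stable under $\partial$. The derivative of a
vector of its reduced echelon basis is a relation that vanishes at all
pivots, so it is zero. It thus suffices to treat $c$ with entries in
$\FF_0$.

Write $c=\sum\gamma_\mu\nu_\mu$, with integer vectors $\nu_\mu$ and with
$\gamma_\mu\in\FF_0$ independent over $\Q$. Then
$\sum\gamma_\mu\,\dd E^{\nu_\mu}/E^{\nu_\mu}=\dd(\sum c_as_a)$. Each
$E^{\nu_\mu}$ is algebraic over $\FF_0$, and hence is killed by $\Delta$.
\end{proof}

\section{Score Shifts Cannot Be Absorbed}
\label{sec:shift}

Adding a fixed vector $\xi$ to the scores moves the output in the
direction $J\xi$. The following definition records the rational shifts
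that a change of tokens and weights can imitate.

\begin{definition}[Conormal vectors and absorbable shifts]
Put
\begin{align*}
 \cN&=\{\lambda\in\KK^{T\times d}:\ \lambda\cdot D\Phi=0\},\\
 \Xi&=\{\xi\in\Q^{\cI}:\ \lambda\cdot J\xi=0\text{ for all }\lambda\in\cN\}.
\end{align*}
Equivalently, $\xi\in\Xi$ if $J\xi\in\col D\Phi$ over $\KK$. By convention
$\xi^h_{ii}=0$.
\end{definition}

\begin{proposition}[No absorbable shift]
\label{prop:shift}
Under \textbf{H1}, if $\rho<Td$ then $\Xi=0$.
\end{proposition}

\begin{proof}
Consider permutations of the heads, of the sequences, and of the tokens
within one sequence. Each of them permutes the coordinates of $P$, the
scores and the entries of $Z$ compatibly. (In the reduced model a head
permutation also permutes the column blocks of $W_R$ and $Z$.) Hence $\Xi$
is invariant under these permutations.

\medskip\noindent\textbf{Step 1 (a dimension bound).}
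For $\lambda\in\cN$ put $\lambda_i^h=\lambda_iW_O^{h\top}\in\KK^{d_k}$.
Since $\cN\ne0$ and $W_O$ is invertible, some block $\lambda_i^h$ is not
identically zero on $\cN$. By symmetry none is. The field is infinite, so
one $\lambda\in\cN$ has all its blocks non-zero. By~\eqref{eq:J}, the
vector $c=\lambda\cdot J$ has entries
\[
 c^h_{ij}=A^h_{ij}\,\langle\lambda_i^h,\,v_j^h-y_i^h\rangle .
\]
As $c$ is orthogonal to $\Xi$, these entries span a $\Q$-space of
dimension at most $|\cI|-\dim\Xi$.

Adjoin them to $\KK_0$. For each of the $TH$ pairs $(i,h)$, adjoin also the
$d_k$ entries of $\lambda_i^h$, the element
$\langle\lambda_i^h,y_i^h\rangle$, and those $A^h_{ij}$ for which the
bracket above vanishes. There are at most $d_k$ such $j$, because the
corresponding values lie on an affine hyperplane. The resulting field
contains every $A^h_{ij}$, so its transcendence degree over $\KK_0$ is
$|\cI|$. Therefore
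\begin{equation}
 \dim\Xi\le TH(2d_k+1)=T(2d+H).
 \label{eq:dimXi}
\end{equation}

\medskip\noindent\textbf{Step 2 (rectangles vanish on $\Xi$).}
For a head $h$ and distinct tokens $i,i',j,j'$ of one sequence, define the
\emph{rectangle}
\[
 \square\xi=\xi^h_{ij}-\xi^h_{i'j}-\xi^h_{ij'}+\xi^h_{i'j'} .
\]
Suppose $\square\xi\ne0$ for some $\xi\in\Xi$. With $(i\,i')$ and $(j\,j')$
denoting transpositions, the vector $(1-(i\,i'))(1-(j\,j'))\xi$ lies in
$\Xi$. Its entry at $(h,i,j)$ is $\square\xi$. It vanishes unless one token
index is in $\{i,i'\}$ and the other is in $\{j,j'\}$.

Number the tokens of each sequence from $1$ to $n$. By symmetry, $\Xi$
contains such a vector for every sequence and every quadruple
$(i,i+1,j,j+1)$ with $i+2\le j\le n-1$. Its lexicographically first
non-zero entry above the diagonal in head $h$ is at $(i,j)$. These vectors
are therefore independent, and
\[
 \dim\Xi\ge B\binom{n-2}{2}>\frac{T(n-5)}2\ge T(2d+H),
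\]
because \textbf{H1} gives $n\ge4d+2H+5$. This contradicts~\eqref{eq:dimXi}.
So every rectangle belongs to $\Xi^\perp$.

\medskip\noindent\textbf{Step 3 (the compensating motion fixes the rectangles).}
Fix $\xi\in\Xi$, and choose $\eta$ over $\KK$ with $D\Phi\,\eta+J\xi=0$. By
Lemma~\ref{lem:generic}(i), the rules
\[
 \partial P=\eta,\qquad \partial E_a=(\partial s_a+\xi_a)E_a
\]
define an $\R$-linear derivation of $\KK$. It satisfies $\partial Z=0$, so
the entries of $Z$ lie in $\FF_0=\ker\partial$. Pairing~\eqref{eq:dZ} with
any $\lambda\in\cN$ gives $\sum_a(\lambda\cdot J_a)\omega_a=0$ in
$\Omega_{\KK/\FF_0}$. By Lemma~\ref{lem:ax}, $\lambda\cdot J$ lies in the
$\KK$-span of
\[
 \Lambda=\{\nu\in\Q^{\cI}:\ \nu\cdot(\partial s+\xi)=0\}.
\]
Thus $\Lambda^\perp\subseteq\Xi$, that is, $\Xi^\perp\subseteq\Lambda$. By
Step~2, $\square(\partial s)=0$ for every rectangle.

\medskip\noindent\textbf{Step 4 (the motion of the tokens is affine).}
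For the rest of the proof, restrict all matrices to one sequence. Fix a
head, drop its index, and put $S=QK^\top$. Step~3 says that
$x^\top(\partial S)y=0$ whenever $x,y\in\KK^n$ have zero sum and disjoint
supports.

The left kernel of $[Q,\one]$ is spanned by vectors $x$ with at most $d_k+2$
non-zero entries. For such an $x$ one gets $x^\top(\partial Q)K^\top y=0$.
At least $d_k+1$ tokens lie outside the support of $x$, so the admissible
vectors $K^\top y$ fill $\KK^{d_k}$. Hence $x^\top\partial Q=0$, and
$\partial Q=QG+\one\alpha$ for some matrix $G$ and row $\alpha$. In the same
way $\partial K=KG'+\one\alpha'$. Now $x^\top Q(G+G'^\top)K^\top y=0$ for all
admissible $x,y$, so $G+G'^\top=0$. Consequently
\begin{equation}
 \partial s_{ij}=\alpha(k_j-k_i)^\top .
 \label{eq:ds}
\end{equation}
In every head the columns of $\partial Q$ lie in $\col\tU$. Hence so do the
columns of $(\partial U)\bar W_Q=\partial(\tU W_Q)-\tU\,\partial W_Q$. As
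$\bar W_Q$ has rank $m$, it follows that $\col\partial U\subseteq\col\tU$.

\medskip\noindent\textbf{Step 5 (an affine motion absorbs nothing).}
Let $v$ be the first column of $V^h$. For a vector $x$ put
\[
 \Cov_i(x)=\sum_jA^h_{ij}x_jv_j-
 \Bigl(\sum_jA^h_{ij}x_j\Bigr)\Bigl(\sum_jA^h_{ij}v_j\Bigr).
\]
By~\eqref{eq:ds},
$\partial(A^hv)_i=(A^h\partial v)_i+\Cov_i(\xi^h_{i\cdot}+K^h\alpha^\top)$.
On the other hand, $\partial Z=0$ and Step~4 give
$\col\partial Y\subseteq\col[\tU,Y]$ and $\partial v\in\col\tU$. So the
vector $f=(\Cov_i(\xi^h_{i\cdot}))_i$ lies in the column space of
\[
 F=\bigl[\,\tU,\ Y,\ A^hU,\ (\Cov_i(K^h))_i\,\bigr],
\]
where $\Cov_i$ is applied to each column of $K^h$.

The matrix $F$ has $2m+d+d_k+1<n$ columns, so some row can be deleted
without lowering its rank. It does not involve $\xi$, so by symmetry any
row can be. Write $f=Fw$, with $w$ supported on a fixed maximal independent
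set of columns. Then $w$ is determined by any $n-1$ rows. Row $i$ of $[F,f]$
is polynomial over $\KK_0$ in the attention weights of row $i$ alone. Hence
$w$ depends on the attention weights of no row, and its entries lie in
$\KK_0$.

Let $w'$ be the last $d_k$ entries of $w$, and put
$\zeta=\xi^h_{i\cdot}-K^hw'$. Row $i$ of $f=Fw$ says that $\Cov_i(\zeta)$ is
an affine function of the independent variables $A^g_{ij}$, $j\ne i$. Its
quadratic part is
\[
 -\Bigl(\sum_{j\ne i}A^h_{ij}(\zeta_j-\zeta_i)\Bigr)
  \Bigl(\sum_{j\ne i}A^h_{ij}(v_j-v_i)\Bigr).
\]
The second factor is non-zero, so $\zeta$ is a multiple of $\one$. Thus
$\xi^h_{i\cdot}\in\col\tU$. Lemma~\ref{lem:generic}(ii) and $\xi^h_{ii}=0$
give $\xi^h_{i\cdot}=0$. The sequence, the head and the row were arbitrary.
\end{proof}

\section{Proof of the Dichotomy Theorem}
\label{sec:dich}

The real field with exponentiation is o-minimal~\cite{wilkie}. It
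therefore has definable choice, and a definable set with empty interior has
closure of measure zero. Moreover, a definable map on an open set is
analytic on a dense open subset~\cite{vdd}.

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
The set of $P$ whose fibre is larger than their gauge orbit is definable.
Suppose it has interior. Then on some connected open set $\mathcal U$ there
is an analytic map $P\mapsto P'$ such that $\Phi(P')=\Phi(P)$ and $P'$ is
never in the orbit of $P$. In the spherical case, apply a fixed rotation and
shrink $\mathcal U$ so that $P'$ lies in the stereographic chart. Primes
denote quantities computed from $P'$. Let $\FF\supseteq\KK$ be the fraction
field of the analytic functions on $\mathcal U$.

\medskip\noindent\textbf{Step 1 (the scores are affinely related).}
Over $\FF$, the chain rule gives $\col D\Phi(P)\subseteq\col D\Phi(P')$. The
first space has dimension $\rho$ and the second at most $\rho$, so they
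coincide. Every $\lambda\in\cN$ thus annihilates $D\Phi(P')$.
Identity~\eqref{eq:dZ} holds for both configurations, with the same $Z$.
Therefore
\[
 \sum_a(\lambda\cdot J_a)\,\omega_a-\sum_a(\lambda\cdot J'_a)\,\omega'_a=0
 \quad\text{in }\Omega_{\FF/\R}.
\]
Apply Lemma~\ref{lem:ax} with the partial derivatives on $\mathcal U$. It
shows that $\lambda\cdot J$ is a combination of integer vectors $\nu$ for
which $\nu\cdot s+\nu'\cdot s'$ is constant for some integer vector $\nu'$.
A rational vector orthogonal to all such $\nu$ lies in $\Xi$, which is zero
by Proposition~\ref{prop:shift}. So every $s_a$ is a constant plus a
rational combination of the $s'_a$. The $s_a$ are independent modulo
constants, and the two families have the same size. Hence
\begin{equation}
 s'=\Psi s+s_0,\qquad \Psi\in GL(\Q^{\cI}),\quad s_0\in\R^{\cI}.
 \label{eq:Psi}
\end{equation}

Since $s'=s(P')$, every polynomial relation among the $s_a$ holds among the
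$s'_a$. The resulting surjection $\R[s]\to\R[s']$ joins domains of equal
transcendence degree, so it is an isomorphism.

In Steps 2--4 all matrices are restricted to one sequence.

\medskip\noindent\textbf{Step 2 (the span of the competing tokens).}
The vector $\one$ and the vectors
\begin{equation}
 (s^h_{ij}-s^h_{ij'})_i=Q^h(k_j^h-k_{j'}^h)^\top,
 \label{eq:cols}
\end{equation}
for all $h,j,j'$, span $\col\tU$, because $\bar W_Q$ has rank $m$. By the
isomorphism above, their primed versions also span a space of dimension
$m+1$. This space lies in $\col\tU'$ and so equals it. By~\eqref{eq:Psi},
$\col\tU'$ has a basis $[\hat U,\one]$ with entries in $\KK_0$. Solving
$Z=Z'$ for $Y$ gives
\begin{equation}
 \col Y\subseteq
 \col\bigl[\,\tU,\ \hat U,\ A'^1\hat U,\dots,A'^H\hat U\,\bigr].
 \label{eq:span}
\end{equation}

\medskip\noindent\textbf{Step 3 (the denominators match).}
Choose an integer $\ell\ge1$ with $\ell\Psi$ integral, and put
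$z_a=e^{s_a/\ell}$. The Laurent polynomial ring
$\mathcal A=\KK_0[z^{\pm1}]$ has unique factorisation, and all $E_a$ and
$E'_a$ are units in it. Each $\Sigma_i^h=1+\sum_{j\ne i}(z^h_{ij})^\ell$ is a
Fermat polynomial in at least two variables, hence prime.

The $\Sigma'^g_j$ are also prime, and pairwise non-associate. Indeed, for a
suitable $\ell'$ the ring $\mathcal A$ lies in the Laurent ring generated by
the $e^{s'_a/\ell'}$. There the $\Sigma'^g_j$ are Fermat polynomials in
disjoint sets of variables. The inclusion keeps distinct monomials distinct,
so it sends non-units to non-units.

Fix $\pi=\Sigma_i^h$. It is claimed that $\pi$ divides $\Sigma'^g_i$ for some
$g$. Suppose not, and let $I$ be the set of rows $j$ such that $\pi$ divides
no $\Sigma'^g_j$. Then $i\in I$ and $|I|\ge n-1$. Let the columns of $M$ be a
basis over $\KK_0$ of the column space of $[\tU,\hat U]_I$, and put
\[
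 F=\bigl[\,M,\ (A'^1\hat U)_I,\dots,(A'^H\hat U)_I\,\bigr].
\]
The entries of $F$ lie in the local ring $\mathcal A_{(\pi)}$.

The residue field at $\pi$ has transcendence degree $|\cI|-1$ over $\KK_0$.
It is algebraic over the field generated by the residues of the $|\cI|$
elements $E'_a$. For $j\in I$, the $n-1$ generators belonging to $(g,j)$ may
be replaced by any affine coordinates of the row $A'^g_{j\cdot}$. Since
$[\hat U,\one]$ has full column rank, these coordinates can include the $m$
entries of $(A'^g\hat U)_j$. The $|I|Hm$ entries of $F$ outside $M$ therefore
have residues of transcendence degree at least $|I|Hm-1$.

Loss of column rank in $F$ is a condition on those entries of codimension at
least $|I|-(2m+1)-Hm+1$, which is at least $2$ by \textbf{H1}. So $F$ has full
column rank modulo $\pi$, and some maximal minor is a unit of
$\mathcal A_{(\pi)}$. By~\eqref{eq:span} and Cramer's rule, $Y_I$ has entries
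in $\mathcal A_{(\pi)}$. But $y_i^h=\sum_jE^h_{ij}v_j^h/\pi$ has a pole at
$\pi$: its numerators have degree $\ell$, and the $v_j^h$ are not all equal.
This proves the claim.

Thus $\Sigma'^g_i$ is a unit times $\Sigma_i^h$. Each is a sum of $n$
distinct monomials, so the terms correspond, and
\begin{equation}
 A'^g_{ij}=A^h_{i\tau(j)}\qquad\text{for all }j
 \label{eq:perm}
\end{equation}
for a permutation $\tau$ that may depend on $(h,i)$. For each $i$, the map
$h\mapsto g$ is injective and hence bijective.

\medskip\noindent\textbf{Step 4 (the permutations are trivial).}
Fix $g$. Let $h_i$ and $\Pi_i$ be the head and the permutation matrix that
\eqref{eq:perm} assigns to row $i$. Taking logarithms gives
\begin{equation}
 K'^gq_i'^{g\top}\equiv\Pi_iK^{h_i}q_i^{h_i\top}\pmod{\one}.
 \label{eq:logs}
\end{equation}
The $n$ right-hand sides therefore span at most $d_k$ dimensions modulo
$\one$. This is a rational identity in $P$, so it holds for every $W_Q$. By
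choice of $W_Q$, any $d_k+1$ of the queries $q_i^{h_i}$ can be prescribed
freely.

Let $\mathcal V_i$ be $\col(\Pi_iK^{h_i})$ modulo $\one$, a space of dimension
$d_k$. Suppose that two of these spaces differ, say
$\mathcal V_1\ne\mathcal V_2$. Choose $d_k-1$ independent vectors, one from
each of $\mathcal V_3,\dots,\mathcal V_{d_k+1}$. Modulo their span,
$\mathcal V_1$ and $\mathcal V_2$ are both non-zero and together span at
least two dimensions. They supply two more independent vectors, which is a
contradiction.

So all $\mathcal V_i$ coincide. Lemma~\ref{lem:generic}(ii), applied to
$\Pi_1^{-1}\Pi_i$, shows that all $\Pi_i$ equal one matrix $\Pi$. All $h_i$
then equal one head $h$, because $d_k<m$ makes the spaces $\col\bar W_K^h$
distinct. The right-hand sides of~\eqref{eq:logs} span $\mathcal V_1$, so
$\col(\Pi K^h)\subseteq\col\tU'$.

This holds for each $g$. The primed vectors~\eqref{eq:cols} are therefore a
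rearrangement of the unprimed ones, and $\col\tU'=\col\tU$. A second use of
Lemma~\ref{lem:generic}(ii) gives $\Pi=I$.

\medskip\noindent\textbf{Step 5 (the weights).}
Evaluate at a generic point of $\mathcal U$. For each sequence $b$ there are
now a head permutation $\sigma_b$, an invertible matrix $L_b$ and a row $t_b$
with
\[
 A_b'^{\sigma_b(h)}=A_b^h,\qquad U'_b=U_bL_b+\one t_b .
\]
The entries of the matrices $A_b^hU_b$ are algebraically independent over
$\KK_0$, so $[\tU_b,A_b^1U_b,\dots,A_b^HU_b]$ has full column rank by
\textbf{H1}. Comparing the coefficients of $A_b^hU_b$ in $Z=Z'$ gives
\[
 L_b\,\bar W_V'^{\sigma_b(h)}W_O'^{\sigma_b(h)}=\bar W_V^hW_O^h .
\]
Hence $W_O'^{\sigma_b(h)}$ has row space $\mathcal R_h$, and $\sigma_b$ does
not depend on $b$.

Gauge transformations of the flat model are now applied to $P'$. Moves (a)
and (b) make $\sigma_b$ the identity and $W'_O=W_O$. Then
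$L_b\bar W'_V=\bar W_V$ has rank $m$, so $L_b$ does not depend on $b$. Move
(d) makes $L_b=I$.

Differences of tokens in one sequence span $\R^m$. Equality of the attention
matrices therefore gives $q_i'^h\bar W_K'^{h\top}=q_i^h\bar W_K^{h\top}$ for
all $i$ and $h$. So $\bar W_K'^h$ and $\bar W_K^h$ have the same column space.
Move (b) makes them equal, and then $q_i'^h=q_i^h$. Differences within a
sequence give $\bar W'_Q=\bar W_Q$. It follows that $t_b\bar W_Q$, and hence
$t_b$, does not depend on $b$.

Moves (d) and (c) now give $U'=U$, $W'_Q=W_Q$ and $W'_K=W_K$. The matrices
$W'_V$ and $W_V$ differ only in their last row, by some $c$, and $Z=Z'$ reads
\[
 \one cW_O+\kappa\,\tU(W'_R-W_R)=0 .
\]
If $\kappa=0$ then $c=0$. If $\kappa=1$ the remaining difference is move (c).
So $P'$ and $P$ differ by a gauge transformation of the flat model.

\medskip\noindent\textbf{Step 6 (the sphere).}
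In the spherical case, the token map $u\mapsto uL+t$ of this transformation
sends $T$ generic points of the sphere into the sphere. The restrictions to
the sphere of polynomials of degree at most two form a space of dimension
$m(m+3)/2$. By \textbf{H2}, it follows that $|uL+t|^2-1=\mu(|u|^2-1)$
identically for some $\mu\in\R$. As $L$ is invertible, $t=0$, $\mu=1$ and
$L\in O(m)$.

In both cases $P'\in\cG P$. In the reduced model the transformation
necessarily preserves $W_O=I$. This contradicts the choice of $P'$.
\end{proof}

\section{The Blind Ambiguity Dimension}
\label{sec:amb}

The heads might become identifiable earlier than the full set of weights.
The next theorem shows that they do not. Let
$\mathcal R(P)=(\mathcal R_1,\dots,\mathcal R_H)$. This is a point of a product
of Grassmannians of total dimension $d(d-d_k)$.

\begin{theorem}[Blind Ambiguity Theorem]
\label{thm:amb}
Under \textbf{H1} and \textbf{H2}, the generic rank of $D\Phi$ is
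$Td-(\delta T-p)_+$. For generic $P$, the map $\mathcal R$ sends a suitable
neighbourhood of $P$ in its fibre onto a manifold of dimension
\[
 \min\bigl\{\,d(d-d_k),\ (p-\delta T)_+\,\bigr\}.
\]
In particular, if $\delta T<p$, the output has a continuum of different
decompositions into head contributions.
\end{theorem}

\begin{proof}
One always has $\rho\le\min\{Td,\,T\dim\cM+p\}$. If $\rho<Td$, generic fibres
are gauge orbits by Theorem~\ref{thm:dich}, and the constant rank theorem
gives $\rho=T\dim\cM+p$. Hence $\rho=Td-(\delta T-p)_+$. The same argument
gives the rank $\rho_0=Td-(\delta T-p_0)_+$ for the reduced model.

The map $\mathcal R$ is a submersion where $W_O$ is invertible. On each of its
level sets, move (b) brings $W_O$ to a fixed value. Multiplying $Z$ and $W_R$
by $W_O^{-1}$ then gives the reduced model. So $(\Phi,\mathcal R)$ has generic
rank $d(d-d_k)+\rho_0$. Near a generic point, the restriction of $\mathcal R$
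to a fibre of $\Phi$ therefore has constant rank
\[
 d(d-d_k)+\rho_0-\rho=d(d-d_k)-(\delta T-p_0)_++(\delta T-p)_+ .
\]
Since $p-p_0=d(d-d_k)$, this is the stated number. Finally, $\mathcal R_h$ is
generically the span of the differences of the rows of $Y^hW_O^h$. Different
subspaces thus give different contributions, even modulo constant rows.
\end{proof}

\begin{remark}[Three regimes]
While $\delta T\le p_0$, the output puts no local constraint on the head
subspaces. Between $p_0$ and $p$, each token removes exactly $\delta$
dimensions of ambiguity. Beyond $p$ the decomposition is globally unique. At
$\delta T=p$ it is locally unique, and global uniqueness is not decided here.
\end{remark}

\section{What Layer Normalisation Contributes}
\label{sec:ln}

In this section attention has no biases and acts on $X\in\R^{T\times d}$, as
in~\cite{cirr}. It is assumed that $d_k\ge2$.

\subsection{Without normalisation}

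\begin{proposition}[Every nearby layer explains the data]
\label{prop:none}
Let $n$ and $B$ be arbitrary. For generic weights and generic $X$, every
sufficiently close set of weights produces exactly the same
$\kappa X+\MHA(X)$ from some input close to $X$.
\end{proposition}

\begin{proof}
Take $W_V=W_O=I$ and $W_Q=W_K=tI$. Choose $X$ so that each of its $H$ column
blocks has distinct rows of unit length. In every row of every head, the
diagonal score exceeds the others by a positive multiple of $t^2$. As
$t\to\infty$, each $A^h$ tends to $I$ and its derivatives in $X$ tend to zero.
The Jacobian of $X\mapsto\kappa X+\MHA(X)$ thus tends to $(1+\kappa)I$. Its
determinant is analytic in the weights and in $X$, so it is generically
non-zero. The implicit function theorem gives the claim.
\end{proof}

\subsection{With normalisation}

\begin{corollary}[Threshold for layer normalisation]
\label{cor:ln}
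Let $X=\LN(X_0)$, with $\epsilon>0$ and unknown gain $\gamma$ and bias $\beta$.
Assume \textbf{H1}, and put
\[
 p=3d^2-2dd_k+\kappa\,d(d-1).
\]
For almost every choice of $X_0$, $\gamma$, $\beta$ and attention weights, the
following holds. If $T>p$, the matrix $\kappa X+\MHA(X)$ alone determines the
attention matrices and the contributions, in the sense of
Theorem~\ref{thm:main}. If $T<p$, it is compatible with a continuum of
different lists of contributions.
\end{corollary}

\begin{proof}
Let the rows of $O\in\R^{(d-1)\times d}$ be an orthonormal basis of
$\one^\perp$. Then $\LN(x)=uO\operatorname{diag}(\gamma)+\beta$, where
$x\mapsto u$ is a submersion onto an open ball in $\R^{d-1}$. Hence
$X=\tU\Gamma$, where the $d\times d$ matrix $\Gamma$ has the rows of
$O\operatorname{diag}(\gamma)$ followed by $\beta$. It is generically
invertible. The layer is a flat configuration with $m=d-1$. Its query, key and
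value weights are the original ones multiplied by $\Gamma$, and $W_R=\Gamma$.
Formula~\eqref{eq:p} gives $\delta=1$ and the stated $p$.

Follow this assignment by move (d) with a variable $L\in GL(d-1)$. The
composite is generically a submersion into the space of configurations. Only
$W_R$ needs comment: its last row is $\beta$, the row space of $\bar W_R$ is
the hyperplane with normal $(1/\gamma_j)_j$, and $L$ supplies every basis of
that hyperplane.

Two things follow. Almost every layer is gauge equivalent to a generic
configuration. Also, every configuration near that one is gauge equivalent to
a layer-normalised layer. Theorems~\ref{thm:main} and~\ref{thm:amb} now give
the two assertions.
\end{proof}

\begin{remark}[One sequence, and other normalisations]
Since $p\ge2d^2>(H+2)(d+2)$, a single sequence of $p+1$ tokens satisfies
\textbf{H1} and suffices. For $\epsilon=0$ and $\kappa=0$, the same reduction
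leads to the spherical rows of the table in \S\ref{sec:background}. RMSNorm
with $\epsilon>0$ has an open image, so it falls under
Proposition~\ref{prop:none}.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\paragraph{Relationship with head-channel non-identifiability}
In its blind form, the phenomenon described in~\cite{cirr} does occur without
normalisation, and it occurs with normalisation below the threshold.
Theorem~\ref{thm:amb} measures it. Above the threshold it disappears for
generic layers. The standard output projection then already admits a canonical
attribution, without gating and without access to the heads before the sum.

\paragraph{Rank and head identity}
Loss of affine rank helps identification. If the inputs are known to have
affine rank at most $m$, with $d_k<m<d$, each token supplies $d-m$ equations
and the threshold is $p/(d-m)$.

\paragraph{Scope}
The theorems concern one unmasked layer, exact real outputs, and generic weights
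and inputs. They give neither an efficient algorithm nor a bound on the
sensitivity to noise. Condition \textbf{H1} excludes the $512$-token context of
the original BERT.

\section{Directions for further work}
\label{sec:open}

\paragraph{Short contexts and causal masks}
The threshold does not involve $n$, which suggests that it persists for much
shorter sequences. A causal mask removes the permutation symmetry used in
Proposition~\ref{prop:shift} and needs a different argument.

\paragraph{The critical case}
When $\delta T=p$, the number of explanations of a generic output is unknown.

\paragraph{Depth}
In a stack of layers the exponentials are nested. It is open whether the output
of the last layer alone determines the heads of the earlier ones.

\section{Conclusion}
\label{sec:conclusion}

Whether the mixed signal of multi-head attention determines its heads depends on
the dimension of the input tokens. If they fill an open subset of $\R^d$, any
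small change of the weights can be hidden in the inputs. Layer normalisation
removes one dimension, and each output token then places one constraint on the
layer. For long sequences and generic data, more than $3d^2-2dd_k$ such
constraints determine all head contributions and attention matrices, and fewer
leave a continuum of decompositions.

\end{document}
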